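# GROWTH CONDITIONS AND GENERIC CLOSEDNESS OF IMAGES IN CONVEX VECTOR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C\subset\mathbb R^n$ be closed and convex, and let $F:\mathbb R^n\to\mathbb R^m$ have convex components. We study whether $(F+A)(C)$ is closed for almost every linear map $A$, as is known for linear and for semialgebraic data. If $F$ is Lipschitz, then for all $A$ in an open set of full measure, $F+A$ either is coercive in norm on $C$ or maps $C$ onto $\mathbb R^m$. For maps with $\|F(x)\|=O(\|x\|^p)$, closedness for almost every $A$ holds below a critical order $p$ and can fail above it. This order equals $1+2(m-n)/(n-1)$ when $m>n\ge2$. It lies between $1+1/(4n-3)$ and $1+8/(n-1)$ when $3\le m\le n$. The same order governs the closedness of the set of weakly efficient values of a convex problem in which one objective that attains its minimum is kept fixed and $m$ others are perturbed.

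**Keywords.** Vector optimization, weakly efficient solution, closed image, generic property, well-posedness, self-concordant barrier.

## 1. Introduction

Consider the convex vector optimization problem

$$(\mathcal P)\qquad \min\ F(x)\quad\text{s.t.}\quad x\in C.$$

Here $C\subset\mathbb R^n$ is nonempty, closed and convex, and $F=(f_1,\dots,f_m)$ is a *convex map*, meaning that each $f_i$ is finite and convex on $\mathbb R^n$. A point $\bar x\in C$ is *weakly efficient* if no $x\in C$ satisfies $f_i(x)<f_i(\bar x)$ for all $i$. We write $E_w$ for the set of these points. Deng [4] calls $(\mathcal P)$ *well-posed* if $F(E_w)$ is closed and, for every sequence $\{x_k\}\subset C$,

$$\operatorname{dist}(F(x_k)\mid F(E_w))\to0\quad\Longrightarrow\quad\operatorname{dist}(x_k\mid E_w)\to0. \tag{1}$$

He asks when $F(E_w)$ is closed, and approaches the question through the whole image $F(C)$. With $C^\infty$ the recession cone and $f_i^\infty$ the recession functions, he proves [4, Th. 4.2, Lem. 4.1] that both sets are closed if

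$$C^\infty\cap\{d\mid f_i^\infty(d)\le0\ \text{ for all } i\}\ \text{ is a subspace.} \tag{2}$$

Condition (2) fails whenever all objectives decrease at a linear rate along a feasible ray, and this failure survives small linear perturbations.

Closedness is delicate even for linear maps. The classical sufficient condition is [13, Th. 9.1], and characterizations for cones are given in [10, 12]. For one particular closed convex cone, closedness of the image under an integer matrix is undecidable [15, Th. 6]. Nevertheless, nonclosed images are exceptional in the cases studied so far. Borwein and Moors [2, 3] showed that almost every linear image of a closed convex cone is closed, and Dinh and Pham [6] extended this to closed convex sets. Dinh, Jelonek and Pham [5] obtained the same conclusion for linear perturbations of a continuous semialgebraic map on a closed semialgebraic set. None of these results covers general convex maps. Writing $F_A(x)=F(x)+Ax$, we therefore ask:

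(a) Is $F_A(C)$ closed for almost every $m\times n$ matrix $A$?

(b) Are weakly efficient values generically closed when (2) fails?

The answers depend on the growth of $F$. We say that $F$ has *order* $p\ge1$ if $\|F(x)\|\le c(1+\|x\|)^p$ for some $c$ and all $x$. The convex maps of order 1 are exactly the Lipschitz ones. Let $p^*(m,n)$ be the supremum of all $p$ such that (a) has a positive answer for every $C$ and every convex map of order $p$. Our main result is that

$$p^*(m,n)=1+\frac{2(m-n)}{n-1}\qquad\text{if } m>n\ge2, \tag{3}$$

$$1+\frac1{2m+2n-3}\le p^*(m,n)\le1+\frac8{n-1}\qquad\text{if } 3\le m\le n. \tag{4}$$

The lower bound in (4) holds for all $m$ and $n$. Thus generic closedness holds for Lipschitz convex maps in every dimension, with no recession or semialgebraicity assumption, and no order $p>1$ works in every dimension. We do not determine $p^*(m,n)$ exactly for $m\le n$, we give no upper bound for $m\le2$, and we leave the case $p=p^*(m,n)$ open.

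Several earlier ideas enter the proofs. Our coverings by ellipsoids play the role of the cap coverings of Ewald, Larman and Rogers [7], which were applied to differences of convex functions in [8]. Estimating nearly critical values cell by cell goes back to Yomdin [14]. One of our two counterexamples adapts Kaufman's singular map of a cube onto a square [9].

Section 2 contains the positive results on (a). In Section 3 we construct the counterexamples and prove (3) and (4). Section 4 treats (b) and well-posedness.

We use the Euclidean norm for vectors and the operator norm for matrices. The closed unit ball is $B$, and $\mathbf 1=(1,\dots,1)$. Maxima and suprema of vectors are taken componentwise. Measure means Lebesgue outer measure. The letter $c$ denotes positive constants that may change from line to line. A continuous map $H$ is *proper on $C$* if $\|H(x)\|\to\infty$ as $\|x\|\to\infty$ in $C$; in that case $H(C)$ is closed.

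## 2. Coverings, stable zeros and generic closedness

We shall show that, for slowly growing maps, failure of properness almost always forces surjectivity. To do so we cover the domain by ellipsoids on which the map is nearly affine. These ellipsoids may be very thin, and the following lemma controls them in total.

**Lemma 2.1.** *Let $K\subset\mathbb R^N$ be bounded, open and convex. Let $X\subset K$ be a compact set whose points are at distance at least $\epsilon$ from the boundary of $K$. Then there are finitely many points $x_j\in X$ and ellipsoids $E_j$ centered at $0$ such that the sets $x_j+E_j$ cover $X$, the sets $x_j+4E_j$ lie in $K$, the sets $x_j+\frac13E_j$ are pairwise disjoint, and*

$$\sum_j\frac1{\operatorname{vol}E_j}\le c\,\epsilon^{-N}, \tag{5}$$

*where $c$ depends only on $N$.*

*Proof.* By [11, Th. 2.5.1, Th. 2.1.1, Prop. 2.3.2], $K$ has a self-concordant barrier $\beta$ whose parameter $\vartheta$ depends only on $N$. Its Hessian is positive definite, and with $\|u\|_x=(u^T\nabla^2\beta(x)u)^{1/2}$ it has the following properties:

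- If $\|u\|_x=r<1$, then $x+u\in K$ and $(1-r)\|\cdot\|_x\le\|\cdot\|_{x+u}\le(1-r)^{-1}\|\cdot\|_x$.
- $\nabla\beta(x)^T(x'-x)\le\vartheta$ for all $x,x'\in K$.

Put $E(x)=\{u\mid\|u\|_x\le1/5\}$. Choose a maximal family of points $x_j\in X$ for which the sets $x_j+\frac13E(x_j)$ are disjoint, and let $E_j=E(x_j)$. The family is finite because $\operatorname{vol}E(x)$ is bounded below on $X$. The first property gives $x_j+4E_j\subset K$. For $x\in X$, the set $x+\frac13E(x)$ meets some $x_j+\frac13E_j$. Comparing norms through a common point, we get

$$\|x-x_j\|_{x_j}\le\tfrac1{15}\left(1+(15/14)^2\right)<\tfrac15 .$$

Hence the sets $x_j+E_j$ cover $X$.

A point $z\in x_j+\frac13E_j$ is the midpoint of $x_j$ and a point of $K$, so it is at distance at least $\epsilon/2$ from the boundary. The second property then gives $\|\nabla\beta(z)\|\le2\vartheta/\epsilon$. The first gives $\det\nabla^2\beta(z)\ge c(\operatorname{vol}E_j)^{-2}$. Since $\nabla\beta$ is injective, it maps the sets $x_j+\frac13E_j$ onto disjoint subsets of $(2\vartheta/\epsilon)B$ of volume at least $c/\operatorname{vol}E_j$. This proves (5). □

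Let $D$ be a nonempty closed convex set and let $h>0$. We say that a map $H$ has an *$h$-stable zero in $D$* if $D\cap 3B\neq\emptyset$ and every continuous $\Phi:D\cap3B\to\mathbb R^m$ with $\|\Phi-H\|\le h$ on $D\cap3B$ has a zero. The next estimate says that an approximate zero is seldom unaccompanied by a stable one.

**Proposition 2.2.** *Let $a,M\ge1$ and $0<h\le1$. Let $G=G^+-G^-$, where $G^\pm:\mathbb R^n\to\mathbb R^m$ are convex maps whose components are $M$-Lipschitz on $4B$. Put $X=\{x\in D\mid1\le\|x\|\le2\}$. Let $\mathcal B$ be the set of all $A$ with $\|A\|\le a$ such that $\|G_A\|\le h$ at some point of $X$, but $G_A$ has no $h$-stable zero in $D$. Then $\mathcal B$ has measure at most*

$$c\,M^{m+n-1}(h/M)^{1/2},$$

*where $c$ depends only on $a,m,n$.*

*Proof.* Put $\epsilon=h/M$ and

$$\phi(x)=\frac1M\sum_{i=1}^m\left(G_i^+(x)+G_i^-(x)\right)+\operatorname{dist}(x\mid D)+\|x\|^2 .$$

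This function is convex, and it is $(2m+9)$-Lipschitz on $4B$.

*Step 1: the covering.* Let

$$K=\{(x,\tau)\mid\|x\|<3,\ \phi(x)<\tau<\max_{3B}\phi+2\}.$$

The points $(x,\phi(x)+\epsilon)$ with $x\in X$ are at distance at least $\epsilon/(2m+10)$ from the boundary of $K$. Applied to these points, Lemma 2.1 yields centers $(x_j,\phi(x_j)+\epsilon)$ and ellipsoids $\hat E_j\subset\mathbb R^{n+1}$. Let $E_j$ be the projection of $\hat E_j$ onto $\mathbb R^n$. The sets $x_j+E_j$ cover $X$.

The longest vertical chord of $\hat E_j$ passes through its center and has length at most $\epsilon/2$. Therefore $\operatorname{vol}\hat E_j\le\epsilon\operatorname{vol}E_j$, and

$$\sum_j\frac1{\operatorname{vol}E_j}\le c\,\epsilon^{-n}. \tag{6}$$

If $(u,\tau)\in4\hat E_j$, then $\phi(x_j\pm u)\le\phi(x_j)+\epsilon\pm\tau$. Adding these inequalities gives

$$\phi(x_j+u)+\phi(x_j-u)-2\phi(x_j)\le2\epsilon\qquad(u\in4E_j).$$

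The same bound holds for each convex summand of $\phi$. Let the $i$th row of $L_j$ be a subgradient of $G_i^+$ at $x_j$ minus one of $G_i^-$. For $u\in4E_j$ we obtain

$$\|u\|\le\sqrt\epsilon,\qquad\operatorname{dist}(x_j+u\mid D)\le2\epsilon,\qquad\|G(x_j+u)-G(x_j)-L_ju\|\le2h .$$

Let $\pi$ be the metric projection onto $D$. It follows that $\pi(x_j+u)\in3B$ and, for $\|A\|\le a$,

$$\|G_A(\pi(x_j+u))-G_A(x_j)-(L_j+A)u\|\le c_1h\qquad(u\in4E_j), \tag{7}$$

where $c_1$ depends only on $a,m,n$.

*Step 2: degeneracy of the matrices in $\mathcal B$.* Let $A\in\mathcal B$. Choose $x=x_j+u_0\in X$ with $u_0\in E_j$ and $\|G_A(x)\|\le h$. Put $L=L_j+A$ and $c_2=2c_1+2$. By (7),

$$\|G_A(x_j)+Lu_0\|\le(c_1+1)h. \tag{8}$$

By (7) and (8), every $\Phi$ within $h$ of $G_A$ satisfies $\|\Phi(\pi(x+u))-Lu\|\le c_2h$ for $u\in E_j$.

Suppose that $L(E_j)\supset c_2hB$. As $E_j$ is an ellipsoid, $L$ has a linear right inverse $J$ with $J(c_2hB)\subset E_j$. For continuous $\Phi$, the map $w\mapsto w-\Phi(\pi(x+Jw))$ sends $c_2hB$ into itself. Brouwer's theorem gives a fixed point, and hence a zero of $\Phi$. This contradicts $A\in\mathcal B$.

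Consequently some unit vector $\lambda$ satisfies $|\lambda^TLu|\le c_2h$ on $E_j$. Fix a $\sqrt\epsilon$-net of the unit sphere of $\mathbb R^m$ with at most $c\,\epsilon^{-(m-1)/2}$ points. Since $\|Lu\|\le cM\sqrt\epsilon$ on $E_j$ and $M\epsilon=h$, we may take $\lambda$ in this net after enlarging the constant. Together with (8), this gives

$$\sup_{u\in E_j}|\lambda^T(L_j+A)u|\le ch,\qquad|\lambda^TG_A(x_j)|\le ch,\qquad\|G_A(x_j)\|\le cM\sqrt\epsilon. \tag{9}$$

*Step 3: the measure.* Fix $j$ and $\lambda$. Write $E_j=T(B)$ with $T$ linear and $Te_1=\tau x_j$, $\tau>0$. Then $\tau\le\sqrt\epsilon$.

The first two conditions in (9) confine the inner products of $A^T\lambda$ with $x_j,Te_2,\dots,Te_n$ to fixed intervals of length $ch$. The determinant of these $n$ vectors has absolute value $|\det T|/\tau$. So $A^T\lambda$ lies in a set of volume at most $ch^n\sqrt\epsilon/\operatorname{vol}E_j$.

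Complete $\lambda$ to an orthonormal basis of $\mathbb R^m$. For each of the other $m-1$ basis vectors $\mu$, the last condition in (9) confines $A^T\mu$ to the intersection of $aB$ with a slab of width $cM\sqrt\epsilon$. Summing over $\lambda$ and $j$ and using (6), we bound the measure of $\mathcal B$ by

$$c\,\epsilon^{-(m-1)/2}\,(M\sqrt\epsilon)^{m-1}\,h^n\sqrt\epsilon\;\epsilon^{-n}=c\,M^{m+n-1}\sqrt\epsilon. \qquad\square$$

We now come to the main result of this section. It holds for differences of convex maps as well.

**Theorem 2.3.** *Let $C\subset\mathbb R^n$ be nonempty, closed and convex. Let $F=F^+-F^-$, where $F^\pm:\mathbb R^n\to\mathbb R^m$ are convex maps of order $p<1+1/(2m+2n-3)$. Then, for almost every $A$, either $F_A$ is proper on $C$ or $F_A(C)=\mathbb R^m$. In particular $F_A(C)$ is closed.*

*If $p=1$, there is an open set of matrices, with null complement, each of which satisfies one of the following:*

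*(i) for some $\alpha,\beta>0$, we have $\|F_A(x)\|\ge\alpha\|x\|-\beta$ on $C$;*

*(ii) for some $\gamma>0$, every $y\in\mathbb R^m$ equals $F_A(x)$ for some $x\in C$ with $\|x\|\le\gamma(1+\|y\|)$.*

*Proof.* Fix positive integers $a$ and $\rho$, and let $R=2^k\ge\rho$. By convexity and the growth bound, the components of $G^\pm(x)=F^\pm(Rx)/R$ are $M$-Lipschitz on $4B$ with $M=cR^{p-1}\geq1$. Apply Proposition 2.2 with $D=C/R$ and $h=\rho/R$. The exceptional set has measure at most

$$c\,R^{(p-1)(m+n-3/2)-1/2},$$

which is summable in $k$. By the Borel–Cantelli lemma, almost every $A$ belongs, for each pair $(a,\rho)$, to only finitely many of these sets.

Take such an $A$, and suppose that $F_A$ is bounded along an unbounded sequence in $C$. Given $y$, choose $a\ge\|A\|$, and choose $\rho$ larger than this bound and than $\|y\|$. For some large $R$, the map $G_A$ then has an $h$-stable zero in $D$. Taking $\Phi=G_A-y/R$ shows that $y\in F_A(C)$.

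Now let $p=1$ and fix $x_0\in C$. As $R\to\infty$, the maps $d\mapsto F^\pm(x_0+Rd)/R$ converge uniformly on bounded sets to the recession maps $G^\pm$, which are convex and Lipschitz. Put $G=G^+-G^-$ and $D=C^\infty$.

If $G_A$ has no zero in $D\setminus\{0\}$, compactness of the unit sphere gives (i). Then (i) also holds for all nearby matrices.

Otherwise $G_A$ has a zero of norm one in $D$. The bound in Proposition 2.2 tends to $0$ with $h$. So, outside a null set of matrices, $G_A$ has an $h$-stable zero in $D$ for some $h>0$. If $\|A'-A\|\le h/6$ and $R$ is a sufficiently large fixed multiple of $1+\|y\|$, the map

$$\Phi(d)=\left(F_{A'}(x_0+Rd)-y\right)/R$$

is within $h$ of $G_A$ on $D\cap3B$. It therefore has a zero $d$, and $x_0+Rd\in C$. Thus (ii) holds in a neighborhood of $A$. □

**Remark.** For $F=0$ we recover the fact that the linear maps preserving the closedness of $C$ contain an open set of full measure [6]. The porosity statements of [3, 6] are not recovered.

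When there are more objectives than variables, $F_A$ cannot be surjective, and a direct count gives a better exponent.

**Theorem 2.4.** *Let $m>n\ge2$, and let $F$ be a convex map of order $p<1+2(m-n)/(n-1)$. Then $F_A$ is proper on $\mathbb R^n$ for almost every $A$.*

*Proof.* Define $G(x)=F(Rx)/R$, $M$ and $h$ as at the start of the preceding proof, and put $b=2a+1$. If $\|A\|\le a$, every $x$ with $1\le\|x\|\le2$ and $\|G_A(x)\|\le h$ belongs to

$$X=\{x\mid1\le\|x\|\le2,\ \|G(x)\|\le b\}.$$

Let $K=\{x\mid\|x\|<3,\ G_i(x)<b+1\text{ for all }i\}$. The distance $\delta$ to the boundary of $K$ is concave on $K$, and $\delta\ge1/M$ on $X$.

For $\epsilon=2^l/M$, $l=0,1,\dots$, apply Lemma 2.1 to $X\cap\{\epsilon\le\delta\le2\epsilon\}$. By concavity and symmetry, the disjoint sets $x_j+\frac13E_j$ lie in $K\cap\{\delta\le4\epsilon\}$. This layer has volume at most $c\epsilon$, because $K$ is a convex subset of $3B$. By (5) and the Cauchy–Schwarz inequality, the number of ellipsoids is at most

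$$\Big(\sum_j\operatorname{vol}E_j\Big)^{1/2}\Big(\sum_j1/\operatorname{vol}E_j\Big)^{1/2}\le c\,\epsilon^{-(n-1)/2}.$$

(Counts of this order are known for Macbeath regions; see [1].) Summing over $l$, we cover $X$ by at most $cM^{(n-1)/2}$ ellipsoids.

On $x_j+4E_j$ we have $G_i\le b+1$, and reflection in $x_j$ gives $G_i\ge-3b-1$. Write $E_j=T_j(B)$. By convexity, $v\mapsto G(x_j+T_jv)$ is Lipschitz on $B$ with a constant independent of $j$ and $R$. Also $\|T_j\|\le1$. Hence $X$ can be divided into at most $cM^{(n-1)/2}h^{-n}$ sets, on each of which both $x$ and $G(x)$ vary by at most $h$.

Choose a point $x'$ in each of these sets. If $\|G_A\|\le h$ somewhere on the set, then $\|G(x')+Ax'\|\le(a+2)h$. As $\|x'\|\ge1$, this confines $A$ to a set of measure at most $ch^m$. The total measure is at most

$$cM^{(n-1)/2}h^{m-n}\le c\,R^{(p-1)(n-1)/2-(m-n)}.$$

This is summable over $R=2^k$, and the Borel–Cantelli lemma completes the proof. □

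## 3. Sharpness of the growth conditions

We now construct convex maps whose perturbed images are dense without being the whole space. They are assembled from pieces placed farther and farther from the origin. In this section $n\ge2$, and we write $x=(s,t)\in\mathbb R^{n-1}\times\mathbb R$.

**Definition 3.1.** Let $a\ge2$, $M\ge1$ and $h>0$. An *$(a,M,h)$-block* is a convex map $G:\mathbb R^n\to\mathbb R^m$ with $M$-Lipschitz components such that:

(B1) $G_i(x)\le-a(1+\|x\|)$ for all $i$ whenever $t\ge(1+\|s\|)/a$.

(B2) For every affine map $P$ with $\|P(x)\|\le a(1+\|x\|)$ on $\mathbb R^n$, there is an $x\in a^{-1}B$ with $\|G(x)+P(x)\|\le h$.

The block is *thin* if there is also a set $U\subset a^{-1}B$ such that:

(B3) $G_1(x)-G_m(x)\ge a(1+\|x\|)$ for $x\notin U$.

(B4) For every $y\in\mathbb R^m$, the set $\{(x,G(x))\mid x\in U,\ \|G(x)-y\|\le a\}$ can be covered by balls whose radii satisfy $\sum r^m\le1/a$.

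**Lemma 3.2.** *Let $p>1$. Suppose that for every $a\geq2$ there are $(a,M,h)$-blocks with $Mh^{p-1}$ arbitrarily small. Then there is a convex map $F$ of order $p$ such that $F_A(\mathbb R^n)$ is dense in $\mathbb R^m$ whenever $\|A\|\le1$. If the blocks can be chosen thin, then in addition $F_A(\mathbb R^n)\ne\mathbb R^m$ for almost every such $A$.*

*Proof.* For $k\ge0$ put $\sigma_k=4^ke_1\in\mathbb R^{n-1}$ and

$$K_k=\{x\mid t\ge3\cdot4^k\|s\|\},\qquad T_k(s,t)=(s-\sigma_k,\ t-2\sigma_k^Ts+16^k).$$

The cones $K_k$ decrease. For $k\ge1$, the point $T_k^{-1}(0)=(\sigma_k,16^k)$ is interior to $K_{k-1}$, and on $K_k\cup B$ the last coordinate of $T_kx$ is at least a positive multiple of $1+\|x\|$. We can therefore choose $a_k$ so large that:

- $T_k(K_k\cup B)\subset\{x\mid t\ge(1+\|s\|)/a_k\}$;
- $a_k(1+\|T_kx\|)\ge3(1+\|x\|)$ for all $x$;
- the set $V_k=T_k^{-1}(a_k^{-1}B)$ lies in $K_{k-1}\cap\{1\le\|x\|\le a_k\}$.

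These conditions persist if $a_k$ is increased.

For $k=1,2,\dots$, choose an $(a_k,M_k,h_k)$-block $G^k$, and put

$$R_k=\frac1{kh_k},\qquad F^k(x)=R_k\,G^k(T_k(x/R_k)).$$

By taking $M_kh_k^{p-1}$ small, we arrange that $R_k\ge k$, that $R_k\ge a_lR_l$ for $l<k$, and that the components of $F^k$ are $R_k^{p-1}$-Lipschitz. By (B1),

$$F^k_i(x)\le-3(R_k+\|x\|)\qquad\text{on } K_k\cup R_kB. \tag{10}$$

In particular $F_i^k\le0$ on $R_kB$, while $F_i^k(x)\le R_k^{p-1}\|x\|\le\|x\|^p$ outside this ball. Hence $F=\sup_kF^k$ is a convex map of order $p$. By (10), the supremum is attained in each component. Moreover,

$$F_i^l(x)\le-3\|x\|\qquad(x\in R_kV_k,\ l\ne k). \tag{11}$$

Let $\|A\|\le1$ and $y\in\mathbb R^m$, and take $k$ with $R_k\ge\|y\|+1$. Apply (B2) to $P(\xi)=AT_k^{-1}(\xi)-y/R_k$. We obtain $x\in R_kV_k$ with $\|F^k(x)+Ax-y\|\le1/k$. All components of $F^k(x)$ are then at least $-2\|x\|$, so $F(x)=F^k(x)$ by (11). This proves density.

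Now suppose that the blocks are thin, with sets $U_k$. Let $y=\tau e_m$ with $\tau>0$, and suppose that $F_A(x)=y$ with $\|A\|\le1$. Choose $k$ with $f_m(x)=F_m^k(x)$, and put $\xi=T_k(x/R_k)$. If $\xi\notin U_k$, then (B3) gives $f_1(x)-f_m(x)\ge3\|x\|$, and so $y_1\ge y_m$, which is false. Hence $\xi\in U_k$ and $x\in R_kV_k$. Since $f_i(x)\ge-\|x\|$ for all $i$, (11) gives $F(x)=F^k(x)$. Thus

$$G^k(\xi)+AT_k^{-1}(\xi)=y/R_k,\qquad 1\le\|T_k^{-1}(\xi)\|\le a_k .$$

The point $(\xi,G^k(\xi))$ therefore lies in one of the balls that (B4) provides for $y/R_k$. A ball of radius $r$ confines $A$ to a set of measure at most $c_kr^m$, where $c_k$ depends only on $k,m,n$. We may assume that $a_k\ge2^kc_k$. The matrices arising from the index $k$ then have measure at most $2^{-k}$.

Finally, each $R_kV_k$ is bounded. So for any $k_0$, no index $k\le k_0$ can arise when $\tau$ is large. The set of $A$ in the unit ball for which $F_A$ is surjective thus has measure at most $2^{-k_0}$ for every $k_0$. □

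In the next two proofs $a$ is fixed, $N$ is a large integer, and constants do not depend on $N$.

**Lemma 3.3.** *Let $m>n$ and $0<\theta<(n-1)/(m-n)$. For all large $N$ there is an $(a,cN^2,cN^{-\theta})$-block.*

*Proof.* Define an injective linear map $J:\mathbb R^{n-1}\times\mathbb R\to\mathbb R^m$ by $J(u,v)=(u,0,\dots,0)+v\mathbf 1$. Let $\Pi$ be the orthogonal projection onto its range.

Let $\sigma$ run over the points of $N^{-1}\mathbb Z^{n-1}$ with $\|\sigma\|\le1/(4a)$. There are at least $cN^{n-1}$ of them. For a constant $\kappa\ge1$ and vectors $b_\sigma\in\ker\Pi\cap3aB$, both to be chosen, put

$$w_\sigma(x)=\left(\kappa N(s-\sigma),\ \kappa^2N^2(2\sigma^Ts-\|\sigma\|^2-t)\right),\qquad G=\max_\sigma\,(Jw_\sigma+b_\sigma).$$

The map $G$ is convex and $cN^2$-Lipschitz. If $t\ge(1+\|s\|)/a$, then

$$2\sigma^Ts-\|\sigma\|^2-t\le-\frac t2\le-\frac{1+\|x\|}{2a+2}.$$

This gives (B1) for large $N$.

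Let $P$ be as in (B2). The affine map $w_\sigma^{-1}$ sends $0$ to $(\sigma,\|\sigma\|^2)$, and its linear part has norm at most $3/N$. For large $N$, the linear system

$$Jw+\Pi P(w_\sigma^{-1}(w))=0$$

therefore has a unique solution $w=(u,v)$. It is bounded, and Lipschitz in $P$, uniformly in $\sigma$, $\kappa$ and $N$. The point $x=w_\sigma^{-1}(w)$ lies in $a^{-1}B$, and

$$Jw_\sigma(x)+b_\sigma+P(x)=b_\sigma+e_\sigma(P),\qquad\text{where } e_\sigma(P)=(I-\Pi)P(x).$$

Here $\|e_\sigma(P)\|\le2a$, and $e_\sigma$ is Lipschitz in $P$ uniformly in $\sigma$ and $N$.

The components of $Jw_\sigma(x)+b_\sigma$ are at least $-5a$. For $\sigma'\ne\sigma$, put $z=\kappa N(\sigma-\sigma')$. Then $\|z\|\ge\kappa$ and

$$w_{\sigma'}(x)=(u+z,\ v-2u^Tz-\|z\|^2).$$

For a large fixed $\kappa$, all components of $Jw_{\sigma'}(x)+b_{\sigma'}$ are thus below $-5a$. Hence $G(x)+P(x)=b_\sigma+e_\sigma(P)$.

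Choose the $b_\sigma$ independently and uniformly in the $(m-n)$-dimensional ball $\ker\Pi\cap3aB$. For fixed $P$, the probability that $\|b_\sigma+e_\sigma(P)\|>N^{-\theta}$ for every $\sigma$ is at most

$$\exp\left(-cN^{\,n-1-\theta(m-n)}\right).$$

The maps $P$ form a bounded subset of a finite-dimensional space, so they have an $N^{-\theta}$-net of size polynomial in $N$. For large $N$, some choice of the $b_\sigma$ works for the whole net. The Lipschitz property of $e_\sigma$ then gives (B2). □

For $m\le n$ the image is no longer automatically small. We keep it small by using a map onto a planar tree, in the manner of [9]. Each generation of the tree receives its own pair of variables, which makes it inexpensive to restore convexity.

**Lemma 3.4.** *Let $3\le m\le n$ and $\nu=\lfloor(n-m+2)/2\rfloor$. For all large $N$ there is a thin $(a,cN^3,cN^{-\nu})$-block.*

*Proof.* Write $s=(z,u)\in\mathbb R^d\times\mathbb R^{m-3}$ with $d=n-m+2$. Let $\Theta(\zeta,w',v)=(\zeta,w',0)+v\mathbf 1$, a linear automorphism of $\mathbb R^2\times\mathbb R^{m-3}\times\mathbb R$. Put $b=3a\|\Theta^{-1}\|$.

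*Step 1: the tree.* Let $\Omega=N^{-1}\mathbb Z^2\cap[-1,1]^2$ and $\rho_l=\eta N^{-1}(8N)^{-l}$, where $\eta\in(0,1)$ is a small constant. For a word $\omega\in\Omega^l$ with $0\le l\le\nu$, put

$$z_\omega=\tfrac12(\rho_0\omega_1,\dots,\rho_{l-1}\omega_l,0,\dots,0)\in\mathbb R^d .$$

Let $O_\omega$ be the open ball with center $z_\omega$ and radius $2\rho_l$. The balls belonging to the one-letter extensions of $\omega$ are disjoint and lie in $z_\omega+\rho_lB$.

Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that equals 1 on $B$ and is supported in the interior of $2B$. Define $q:\mathbb R^d\to\mathbb R^2$ by

$$q(z)=b\sum_{l=1}^\nu N^{1-l}\sum_{\omega\in\Omega^l}\chi\left(\frac{z-z_\omega}{\rho_l}\right)\omega_l .$$

Then $\|q\|\le3b$, and $q=0$ outside $\rho_0B$. Also $q(z_\omega)=b\sum_{j\le l}N^{1-j}\omega_j$ for $\omega\in\Omega^l$.

For $z\in\rho_0B$, let $\omega\in\Omega^l$ be the longest word with $z\in O_\omega$. Then $q(z)$ lies on a segment of length at most $2bN^{1-l}$ that depends only on $\omega$. The corresponding part of the graph of $q$ is covered by $cN^{1-l}/\rho_l$ balls of radius $\rho_l$. Since $|\Omega^l|\le(3N)^{2l}$, the graph of $q$ over $\rho_0B$ has a covering by balls of radius at most 1 with

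$$\sum r^2\le c\sum_{l=0}^\nu N^{l+1}\rho_l\le c\,\eta, \tag{12}$$

where $c$ is independent of $\eta$.

*Step 2: convexity.* Let $\Sigma_i$ be the set of $i$th coordinates of the points $z_\omega$. It has at most $2N+1$ elements. For $1\le l\le\nu$, the convex function

$$\phi_l(z)=\sum_{i=1}^d\sum_{g\in\Sigma_i}\sqrt{(z_i-g)^2+\rho_l^2}$$

is $cN$-Lipschitz. Its Hessian is at least $5^{-3/2}\rho_l^{-1}I$ on every $O_\omega$ with $\omega\in\Omega^l$. The $l$th summand of $q$ is supported in these disjoint balls, and its components have Hessians of norm at most $cN^{1-l}\rho_l^{-2}\le cN^2\rho_l^{-1}$.

Hence, for a suitable constant $c$, the function $\psi=cN^2\sum_l(\phi_l-\phi_l(0))$ makes $\psi+q_1$ and $\psi+q_2$ convex. It has a Lipschitz constant $M_0$ with $N^3\le M_0\le cN^3$. Put $v(x)=\psi(z)-2aM_0t$ and

$$G(x)=\Theta\big(q(z),Nu,v(x)\big)+\big(a+(a+3ab)\|x\|\big)e_1 .$$

This map is convex and $cN^3$-Lipschitz. If $t\ge(1+\|s\|)/a$, then $v(x)\le-aM_0t$, while the other terms are $O(N(1+\|x\|))$. This gives (B1). Since $|q_1|\le3b$, condition (B3) holds with

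$$U=\{x\in a^{-1}B\mid\|z\|\le\rho_0\}.$$

*Step 3: conditions (B4) and (B2).* The Lipschitz constants in this step are independent of $\eta$ as well as of $N$. Use $z$ and $w=(Nu,v(x))\in\mathbb R^{m-2}$ as coordinates, and write $x=X(z,w)$. The map $X$ is 2-Lipschitz in $z$ and $N^{-1}$-Lipschitz in $w$, and $X(0,0)=0$.

The point $(x,G(x))$ is a Lipschitz function of $(z,q(z),w)$. The condition $\|G(x)-y\|\le a$ confines $w$ to a ball of fixed radius, which is covered by $cr^{2-m}$ balls of any radius $r\le1$. Thus (12) gives a covering with $\sum r^m\le c\eta$, and (B4) holds for small $\eta$.

Let $P$ be as in (B2). Then

$$\Theta^{-1}(G(x)+P(x))=\big(q(z)+P'(x),\ w+P''(x)\big),$$

where $(P',P'')$ is Lipschitz and has norm at most $2b/3$ at the origin. For large $N$, the contraction principle solves $w+P''(X(z,w))=0$ for $w=w(z)$. This solution is Lipschitz in $z$, and $w(0)$ is bounded. So $Q(z)=P'(X(z,w(z)))$ is Lipschitz, and $\|Q(0)\|\le b$ for large $N$.

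We claim that for each $l\le\nu$ there is a word $\omega\in\Omega^l$ with

$$\|q(z_\omega)+Q(z_\omega)\|_\infty\le bN^{-l}.$$

This holds for $l=0$. Given such a word with $l<\nu$, choose $\omega_{l+1}\in\Omega$ so that

$$\|q(z_\omega)+Q(z_\omega)+bN^{-l}\omega_{l+1}\|_\infty\le\tfrac12bN^{-l-1}.$$

Passing to the extended word changes $Q$ by at most $c\rho_l$, which is at most $\frac12bN^{-l-1}$ for small $\eta$. This proves the claim. For $l=\nu$, the point $x=X(z_\omega,w(z_\omega))$ has norm $O(1/N)$ and satisfies $\|G(x)+P(x)\|\le cN^{-\nu}$. □

We can now prove the main result of the paper.

**Theorem 3.5.** *(i) If $m>n\ge2$ and $p>1+2(m-n)/(n-1)$, there is a convex map $F$ of order $p$ such that $F_A(\mathbb R^n)$ is a dense null subset of $\mathbb R^m$ for every $A$ with $\|A\|\le1$.*

*(ii) If $3\le m\le n$ and $p>1+3/\lfloor(n-m+2)/2\rfloor$, there is a convex map $F$ of order $p$ such that $F_A(\mathbb R^n)$ is a dense proper subset of $\mathbb R^m$ for almost every $A$ with $\|A\|\le1$.*

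*(iii) The critical order satisfies (3) and (4).*

*Proof.* For (i), choose $\theta$ with $2/(p-1)<\theta<(n-1)/(m-n)$, and apply Lemmas 3.3 and 3.2. The image is null because $F_A$ is locally Lipschitz and $m>n$. Statement (ii) follows from Lemmas 3.4 and 3.2.

Formula (3) follows from (i) and Theorem 2.4. The lower bound in (4) is given by Theorem 2.3. For the upper bound, note that $p^*(m,n)$ is nonincreasing in $n$, since we may add variables and constrain them to be zero. For $3\le m\le n$, formula (3) in dimension $m-1$ and statement (ii) therefore give

$$p^*(m,n)-1\le\min\left\{\frac2{m-2},\ \frac6{n-m+1}\right\}\le\frac8{n-1}. \qquad\square$$

**Remark.** Generic closedness can thus fail for unconstrained convex maps of less than quadratic growth. This happens with five components in four variables, and with three components in nine variables. In contrast, it holds for polynomial maps of every degree on closed semialgebraic sets [5].

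## 4. Closedness of weakly efficient values and well-posedness

We turn to question (b). Let $f_0$ be a finite convex function for which $S=\arg\min_{x\in C}f_0(x)$ is nonempty, and let $F=(f_1,\dots,f_m)$ be a convex map. Consider

$$(\mathcal P_A)\qquad\min\ (f_0(x),F_A(x))\quad\text{s.t.}\quad x\in C.$$

Every point of $S$ is weakly efficient, so the set $Y(A)$ of weakly efficient values is nonempty for all $A$. We impose no growth condition on $f_0$. Unlike [4], we do not require the other objectives to attain their minima.

**Lemma 4.1.** *For almost every $A$, either $(\mathcal P_A)$ satisfies the recession condition (2), or its weakly efficient set is $S$.*

*Proof.* Let $a_i^T$ be the rows of $A$, and put $\varphi_A(d)=\max_{1\le i\le m}(f_i^\infty(d)+a_i^Td)$. For each coordinate $j$ and each sign, let

$$\mu_j^\pm(A)=\inf\{\varphi_A(d)\mid d\in S^\infty,\ \|d\|_\infty=1,\ d_j=\pm1\}.$$

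This function is either identically $+\infty$ or finite and continuous. Adding $\tau\mathbf 1e_j^T$ to $A$ adds $\pm\tau$ to its value. By Fubini's theorem, for almost every $A$ none of these $2n$ values is zero.

If all of them are positive, then $\varphi_A>0$ on $S^\infty\setminus\{0\}$. Since $S^\infty=C^\infty\cap\{f_0^\infty\le0\}$, the cone in (2) for $(\mathcal P_A)$ is $\{0\}$.

Otherwise $\varphi_A(d)<0$ for some $d\in S^\infty$. For $\bar x\in S$, the ray $\bar x+\tau d$ stays in $S$, and all components of $F_A$ tend to $-\infty$ along it. Hence every point of $C\setminus S$ is strictly dominated. □

**Theorem 4.2.** *Let $F$ have order $p<p^*(m,n)$; in particular, $F$ may be any Lipschitz convex map. Then:*

*(i) $Y(A)$ is closed for almost every $A$.*

*(ii) If $\operatorname{dist}(x_k\mid S)\to0$ for every minimizing sequence of $f_0$ on $C$, then $(\mathcal P_A)$ is well-posed for almost every $A$ for which it violates (2).*

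*For every $p>p^*(m,n)$, both conclusions fail for some $C$ and some $F$ of order $p$, with $f_0=0$.*

*Proof.* If (2) holds for $(\mathcal P_A)$, then $Y(A)$ is closed by [4, Th. 4.2, Lem. 4.1]. By Lemma 4.1, for almost every other $A$ the weakly efficient set is $S$, and

$$Y(A)=\{\min_Cf_0\}\times F_A(S).$$

As $S$ is closed and convex and $p<p^*(m,n)$, this set is closed for almost every such $A$. This proves (i). For the same matrices, the distance from $(f_0(x),F_A(x))$ to $Y(A)$ is at least $f_0(x)-\min_Cf_0$. So the hypothesis of (ii) implies (1), which proves (ii).

If $p>p^*(m,n)$, choose $C$ and $F$ of order $p$ such that $F_A(C)$ is not closed for a non-null set of matrices, and let $f_0=0$. Then $S=C$ and $Y(A)=\{0\}\times F_A(C)$. For these matrices $Y(A)$ is not closed, so $(\mathcal P_A)$ violates (2) and is not well-posed. □

**Remark.** One objective is kept fixed so that the perturbed problems remain solvable. If all objectives are perturbed, the proof of Lemma 4.1, with $C$ in place of $S$, shows that for almost every $A$ either (2) holds or there is no weakly efficient point.

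## References

[1] S. Arya, G.D. da Fonseca and D.M. Mount, On the combinatorial complexity of approximating polytopes. *Discrete Comput. Geom.* **58** (2017) 849-870.

[2] J.M. Borwein and W.B. Moors, Stability of closedness of convex cones under linear mappings. *J. Convex Anal.* **16** (2009) 699-705.

[3] J.M. Borwein and W.B. Moors, Stability of closedness of convex cones under linear mappings II. *J. Nonlinear Anal. Optim.* **1** (2010) 1-7.

[4] S. Deng, Coercivity properties and well-posedness in vector optimization. *RAIRO Oper. Res.* **37** (2003) 195-208.

[5] S.T. Dinh, Z. Jelonek and T.-S. Pham, Stability of closedness of semi-algebraic sets under continuous semi-algebraic mappings. *Proc. Amer. Math. Soc.* **150** (2022).

[6] S.T. Dinh and T.-S. Pham, Stability of closedness of closed convex sets under linear mappings. *J. Convex Anal.* **28** (2021) 1281-1291.

[7] G. Ewald, D.G. Larman and C.A. Rogers, The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space. *Mathematika* **17** (1970) 1-20.

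[8] J.H.G. Fu, D. Pokorný and J. Rataj, Kinematic formulas for sets defined by differences of convex functions. *Adv. Math.* **311** (2017) 796-832.

[9] R. Kaufman, A singular map of a cube onto a square. *J. Differential Geom.* **14** (1979) 593-594.

[10] M. Liu and G. Pataki, Exact duals and short certificates of infeasibility and weak infeasibility in conic linear programming. *Math. Program.* **167** (2018) 435-480.

[11] Yu. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming.* SIAM (1994).

[12] G. Pataki, On the closedness of the linear image of a closed convex cone. *Math. Oper. Res.* **32** (2007) 395-412.

[13] R.T. Rockafellar, *Convex Analysis.* Princeton University Press (1970).

[14] Y. Yomdin, The geometry of critical and near-critical values of differentiable mappings. *Math. Ann.* **264** (1983) 495-515.

[15] Universal linear images of entropy and rank cones. Preprint, arXiv:2612.24922 (2026).
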